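# LIKELIHOOD INFERENCE FOR PARTIALLY LINEAR MONOTONE BOUNDARIES

Claude

*Autonomous unpublished manuscript*

Let $Y_i=g(x_i)+\theta^TZ_i-U_i$, where $g$ is an unknown bounded monotone function on $[0,1]^s$ and the design is well spread. The covariates $Z_i$ are random and bounded. The errors $U_i\ge0$ are independent of them and have densities that jump at zero. We estimate $\theta$ by minimizing the total distance from the data to their free disposal hull, which is maximum likelihood for exponential errors. Suppose that the slopes of $g$ are bounded below, as can be arranged by adding a known linear function to the data, and that either $s=1$ or the covariates have constant mean. Then the studentized estimator is asymptotically normal, and the rate of convergence is $n^{-(s+2)/(2s+2)}$. This is faster than $n^{-1/2}$ for every $s$, and it is minimax for exponential errors. For $s=1$ and identically distributed errors, Wilks' theorem holds. If moreover the errors are exponential and the design is equidistant, the estimator is locally asymptotically minimax, with exact constant, for bounded losses normalized by the information.

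*Key words and phrases.* Monotone boundary, free disposal hull, nonregular model, profile likelihood, Wilks' theorem, minimax risk.

**1. Introduction.** We study a monotone boundary whose position depends on covariates through a finite-dimensional parameter. The observations are $(x_i,Z_i,Y_i)$, where

$$Y_i=g(x_i)+\theta^TZ_i-U_i,\qquad i=1,\dots,n. \tag{1}$$

Here $x_i\in[0,1]^s$, $Z_i\in\mathbb R^p$, $U_i\ge0$, and the unknown function $g$ is nondecreasing in each argument. It need not be continuous or concave. The problem is to estimate $\theta$.

In production analysis, $Y_i$ is the logarithm of output, $x_i$ is the vector of inputs and $U_i$ is inefficiency. The parameter $\theta$ measures how regulation, ownership or technical change moves the frontier. The case $s=1$ also covers technologies with many inputs. If output is an unknown increasing function of $e^{-U}v_1^{\alpha_1}\cdots v_k^{\alpha_k}$ with $\sum\alpha_j=1$, then solving for $-\log v_1$ gives (1). In that case $x$ is minus the output, rescaled, $Z$ consists of the log input ratios, and $\theta=(\alpha_2,\dots,\alpha_k)$.

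Write $j\preceq i$ if $x_j\le x_i$ in every coordinate. For a trial value $\vartheta$ put

$$\hat g_i(\vartheta)=\max_{j\preceq i}\,(Y_j-\vartheta^TZ_j),\qquad S(\vartheta)=\sum_{i=1}^n\bigl(\hat g_i(\vartheta)-Y_i+\vartheta^TZ_i\bigr). \tag{2}$$

Thus $\hat g(\vartheta)$ is the free disposal hull [Deprins, Simar and Tulkens (1984)] of the adjusted data, and $S(\vartheta)$ is the total estimated inefficiency. The function $S$ is nonnegative, convex and piecewise linear. Let $\hat\theta$ be any measurable minimizer. It solves a linear program and has no tuning parameter. If the errors are exponential with rate $\lambda$, then $\lambda^ne^{-\lambda S}$ is the profile likelihood and $\hat\theta$ is the maximum likelihood estimator.

There are reasons to expect little from this estimator. The hull converges at the rate $n^{-1/(s+1)}$ and has a bias of the same order [Park, Simar and Weiner (2000)]. Korostelev, Simar and Tsybakov (1995) showed that, as a maximum likelihood estimator of the boundary, it has efficiency one half. When $g$ is parametric, estimators of this type [Aigner and Chu (1968)] have nonnormal limits and are in general inefficient; see Knight (2001), Hirano and Porter (2003) and Chernozhukov and Hong (2004).

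We show that an unknown monotone $g$ restores classical likelihood theory, at a nonclassical rate. Under the conditions of Section 2, the criterion $S$ is locally quadratic and $\hat\theta$ is asymptotically normal at the rate $n^{-(s+2)/(2s+2)}$. For $s=1$ and identically distributed errors, the likelihood ratio statistic has a chi-squared limit. For exponential errors and an equidistant design we also find the exact local minimax risk, normalized by the information, and $\hat\theta$ attains it. Two identities underlie these results. The profile likelihood is exactly an integrated likelihood, and for $s=1$ the curvature of its logarithm agrees asymptotically with the variance of its score.

Section 2 states the main results. The lower bounds are proved in Section 3 and the estimator is analyzed in Section 4. Section 5 bounds the unnormalized minimax risk over all monotone functions. Section 6 treats covariates whose mean depends on several inputs.

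Inference about covariates in frontier models has a large literature. Two-stage methods regress estimated inefficiencies on covariates [Simar and Wilson (2007), Banker and Natarajan (2008)], and the bias of the hull slows them down as the dimension grows [Kneip, Simar and Wilson (2015)]. The closest procedure to ours is the one-stage estimator of Johnson and Kuosmanen (2012), who proved consistency for concave frontiers. Least squares methods, which also allow two-sided noise, have the rate $n^{-1/2}$ [Huang (2002), Johnson and Kuosmanen (2011)]. The profile likelihood theory of Murphy and van der Vaart (2000) requires a regular model. Kleijn and Knapik (2012) treat nonregular models whose nuisance is the error density, and obtain exponential limits. We know of no earlier limit law or efficiency bound for $\hat\theta$.

The rate $n^{-3/4}$, which we obtain for $s=1$, is known for integrals of a Lipschitz or monotone boundary [Korostelev and Tsybakov (1993), Reiß and Selk (2017)]. There the maximum likelihood estimator needs a bias correction. Our prior is related to the compound Poisson priors of Reiß and Schmidt-Hieber (2020). Barron, Roos and Watanabe (2014) represented the normalized maximum likelihood of Shtarkov (1987) as a mixture with possibly signed weights. In our model the weights are positive and explicit. The use of convexity in Lemma 5 follows Pollard (1991).

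**2. Assumptions and the main results.** Let $|\cdot|$ be the Euclidean or operator norm and $\|\cdot\|$ the maximum norm. Put

$$r=n^{-1/(s+1)},\qquad \rho=r\log^2n,\qquad \delta_n=(r/n)^{1/2}=r^{(s+2)/2}=n^{-(s+2)/(2s+2)}.$$

A box is a product of closed intervals. Throughout, $s$ and $p$ are fixed and the following conditions hold with a constant $C_0\ge1$.

(A1) The $x_i$ are distinct and nonrandom. Every box in $[0,1]^s$ of volume $v\ge n^{-1}\log^2n$ contains between $nv/C_0$ and $C_0nv$ of them.

(A2) The $U_i$ are independent. Their densities $f_i$ vanish on $(-\infty,0)$, have total variation at most $C_0$ on $\mathbb R$, and satisfy $f_i\ge1/C_0$ on $[0,1/C_0]$.

(A3) The $Z_i$ are independent of each other and of the errors, and $|Z_i|\le1$. They have means $m(x_i)$ and covariance matrices $\Sigma(x_i)\ge I/C_0$, where $m$ and $\Sigma$ are Lipschitz functions.

Condition (A1) holds for $x_i=i/n$. It also holds almost surely for large $n$ if the design is drawn from a density bounded away from zero and infinity. The statistician need not know $f_i$, $m$ or $\Sigma$. By (A2), $f_i\le C_0$ and

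$$P\{U_i\ge u\}\le\exp\{-(u\wedge1)/C_0^2\},\qquad u\ge0. \tag{3}$$

Let $\mathscr G_0$ be the class of all monotone functions from $[0,1]^s$ to $[0,1]$. Fix $0<c\le1/(2s)$. Let $\mathscr G$ be the class of monotone $g:[0,1]^s\to[0,2]$ such that

$$g(x')-g(x)\ge c\|x'-x\|\qquad\text{for }x\le x'. \tag{4}$$

In the larger class $\mathscr G_n$, inequality (4) is required only when $\|x'-x\|\ge\rho$. This class contains fine staircases.

A limit holds *uniformly on* a class if it holds along every sequence of pairs $(g,\theta)$ with $g$ in that class. The symbols $C,C_1,c_1,c_2$ denote positive constants. We write $\tilde O(u)$ for a quantity bounded by $u\log^Cn$, and $\tilde O_P(u)$ if the bound holds with probability tending to one. The vector $\xi$ is standard normal in $\mathbb R^p$.

Let $J_i(\vartheta)$ be an index at which the maximum in (2) is attained, and let $e_1,\dots,e_p$ be the coordinate vectors. We estimate the variance of the score and the curvature of $S$ by

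$$\hat V=\sum_j\hat D_j\hat D_j^T,\qquad \hat D_j=\sum_{i:\,J_i(\hat\theta)=j}(Z_i-Z_j),$$

$$\hat H_{kl}=\frac1{4\delta_n^2}\sum_{\sigma,\sigma'=\pm1}\sigma\sigma'\,S\bigl(\hat\theta+\delta_n(\sigma e_k+\sigma'e_l)\bigr).$$

THEOREM 1. *Suppose that $s=1$ or that $m$ is constant.*

(i) *Uniformly on $\mathscr G_n$,*

$$\hat V^{-1/2}\hat H(\hat\theta-\theta)\Rightarrow\xi, \tag{5}$$

*and the eigenvalues of $\delta_n^2\hat H$ and $\delta_n^2\hat V$ lie in $[\log^{-C}n,\log^Cn]$ with probability tending to one. Moreover, with $\tau_n=n^a\delta_n$ for some $a\in(0,1/8)$,*

$$\sup_{|\vartheta-\theta|\le\tau_n}\Bigl|S(\vartheta)-S(\hat\theta)-\tfrac12(\vartheta-\hat\theta)^T\hat H(\vartheta-\hat\theta)\Bigr|=o_P(1). \tag{6}$$

(ii) *Uniformly on $\mathscr G$, both $\hat\theta-\theta$ and $\hat H^{-1}\hat V^{1/2}$ are $O_P(\delta_n)$.*

(iii) *If the errors are exponential with rate $\lambda$, there is $c_1>0$ such that*

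$$\liminf_{n\to\infty}\ \inf_{\tilde\theta}\ \sup_{g\in\mathscr G\cap\mathscr G_0,\ \theta}P_{g,\theta}\{|\tilde\theta-\theta|\ge c_1\delta_n\}\ge1/4,$$

*where the infimum is over all estimators.*

REMARK 1. If $g\in\mathscr G_0$, add to each $Y_i$ the sum of the coordinates of $x_i$, multiplied by $c$. The new data follow (1) with the same $\theta$ and with a boundary in $\mathscr G$. Theorem 1 therefore gives confidence ellipsoids of diameter $O_P(\delta_n)$ whose asymptotic level is correct uniformly over all of $\mathscr G_0$. For exponential errors, $\delta_n$ is the minimax rate on $\mathscr G_0$.

Now let $s=1$ and $x_1<\dots<x_n$. Suppose that the errors have a common density $f$, and put $\lambda=f(0+)$. Define the *information*

$$I_n(g)=\lambda^2\sum_{i=1}^n\Sigma(x_i)\sum_{k\le i}\ \prod_{k<l\le i}P\{U_1\ge g(x_l)-g(x_k)\}. \tag{7}$$

By (A3), this matrix has a bounded condition number.

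THEOREM 2. *Let $s=1$ and let the errors have a common density $f$. Uniformly on $\mathscr G_n$,*

$$I_n(g)^{-1}\lambda\hat H=I+o_P(1),\qquad I_n(g)^{-1}\lambda^2\hat V=I+o_P(1), \tag{8}$$

$$I_n(g)^{1/2}(\hat\theta-\theta)\Rightarrow\xi,\qquad 2\lambda\bigl(S(\theta)-S(\hat\theta)\bigr)\Rightarrow\chi^2_p. \tag{9}$$

*If $x_i=i/n$ and $g\in\mathscr G$ is fixed, with almost everywhere derivative $g'$, then*

$$(\lambda n)^{-3/2}I_n(g)\to\sqrt{\frac\pi2}\int_0^1\frac{\Sigma(x)}{\sqrt{g'(x)}}\,dx. \tag{10}$$

By (8), an unknown $\lambda$ in the second part of (9) may be replaced by $\operatorname{tr}\hat H/\operatorname{tr}\hat V$.

A *loss function* is a bounded, continuous, nondecreasing function $w$ on $[0,\infty)$ with $w(0)=0$.

THEOREM 3. *Let $s=1$ and $x_i=i/n$, and let the errors be exponential with rate $\lambda$. Let $g_0:[0,1]\to[0,2]$ be continuous and satisfy* (4) *with $2c$ in place of $c$. For $\theta_0\in\mathbb R^p$ and $0<\eta\le\infty$, put*

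$$\mathscr N_n=\{(g,\theta):\ g\in\mathscr G_n,\ \sup|g-g_0|\le\eta,\ |\theta-\theta_0|\le\eta\}.$$

*Then, for every loss function,*

$$\lim_{n\to\infty}\ \inf_{\tilde\theta}\ \sup_{\mathscr N_n}E_{g,\theta}\,w\bigl(|I_n(g)^{1/2}(\tilde\theta-\theta)|\bigr)=Ew(|\xi|), \tag{11}$$

*and $\hat\theta$ attains this limit.*

The upper bound in (11) follows from (9), so only the lower bound needs a separate proof.

REMARK 2. The normalization in (11) depends on $g$. The theorem says that no estimator improves on $\hat\theta$ throughout a neighborhood of $g_0$, however small. It does not exclude an improvement at $g_0$ alone, and it does not determine the unnormalized minimax constant. We return to that constant in Section 5.

**3. The lower bounds.** In this section the errors are exponential with rate $\lambda$. We use Theorems 1(i) and 2, whose proofs in Section 4 do not depend on this section. Write $g_i=g(x_i)$ and $R_i(\vartheta)=Y_i-\vartheta^TZ_i$. Given the covariates, the likelihood is

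$$\mathcal L(\vartheta,g)=\prod_i\lambda e^{-\lambda(g_i-R_i(\vartheta))}\,1\{g_i\ge R_i(\vartheta)\}.$$

LEMMA 1. *Let $s$ be arbitrary. Let $\underline g\le\bar g$ be vectors in $\mathbb R^n$ that are monotone for $\preceq$, and let $\Gamma$ be the set of monotone vectors between them. There are a probability measure $\Pi$ on $\Gamma$ and a number $\kappa>0$, depending neither on $\vartheta$ nor on $(Y_i,Z_i)_{i\le n}$, such that*

$$\int\mathcal L(\vartheta,g)\,\Pi(dg)=\kappa\max_{g\in\Gamma}\mathcal L(\vartheta,g).$$

PROOF. Take independent exponential variables $U'_k$ with rate $\lambda$, and set

$$\gamma_i=\bar g_i\wedge\min_{k\succeq i}(\underline g_k+U'_k).$$

Then $\gamma\in\Gamma$. For $h\in\Gamma$, monotonicity shows that $\gamma\ge h$ if and only if $\underline g_k+U'_k\ge h_k$ for all $k$. Hence

$$P\{\gamma\ge h\}=\exp\Bigl\{-\lambda\sum_k(h_k-\underline g_k)\Bigr\}.$$

Let $\Pi$ have density proportional to $\exp(\lambda\sum g_i)$ with respect to the law of $\gamma$.

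Put $h=\hat g(\vartheta)\vee\underline g$. A vector $g\in\Gamma$ has positive likelihood exactly when $g\ge h$. If $h\notin\Gamma$, both sides of the identity vanish. Otherwise the maximum equals $\mathcal L(\vartheta,h)$. The integral is a constant multiple of $\exp(\lambda\sum R_i(\vartheta))P\{\gamma\ge h\}$, and hence of $\mathcal L(\vartheta,h)$. □

Now take the setting of Theorem 3. Fix an integer $K$ and divide $(0,1]$ into the blocks $((k-1)/K,k/K]$. On the $k$th block put $\underline g_i=g_0((k-1)/K)$ and $\bar g_i=g_0(k/K)$. Identify a vector in $\Gamma$ with the step function $g(x)=g_{\lceil nx\rceil\vee1}$.

LEMMA 2. *For these barriers, $\Pi(\mathscr G_n)\to1$.*

PROOF. Consider a block with $n'$ design points and height $d=\bar g_i-\underline g_i\ge2c/K$. Variables $U'_k$ from other blocks do not affect $\gamma$ on this block. There, $\gamma$ is determined by the right-to-left record minima of the $U'_k$ that are smaller than $d$. Let their positions be $k_1<\dots<k_N$ and their values $y_1<\dots<y_N$.

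This configuration has density $\lambda^N\exp\{-\lambda\sum(\gamma_i-\underline g_i)\}$, the sum being over the block. Under $\Pi$ its density is therefore proportional to $\lambda^N$. Thus

$$\Pi\{N=k\}\ \propto\ \binom{n'}k\frac{(\lambda d)^k}{k!}. \tag{12}$$

Given $N$, the positions form a uniformly chosen subset, and the values are independent of them and distributed as uniform order statistics on $[0,d]$. The ratio of successive terms in (12) is $\lambda d(n'-k)/(k+1)^2$, so $N/\sqrt{\lambda dn'}\to1$ in probability.

A subinterval of the block of length $u\ge\rho/8$ contains on average about $NKu\ge c_1\log^2n$ positions. The increment of $g$ over it is the sum of the corresponding spacings of the values. Apply the Chernoff bounds for hypergeometric and beta variables, and take a union over the at most $n^2$ pairs of design points. With probability tending to one, all these increments are at least $\frac34Kdu\ge\frac32cu$.

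An interval of length $u\ge\rho$ is cut by the blocks into pieces, at most two of which are shorter than $\rho/8$. Its increment is therefore at least $\frac32c(u-\rho/4)\ge cu$. □

PROOF OF THE LOWER BOUND IN (11). Choose $K$ so large that $\sup|g-g_0|\le\eta$ for all $g\in\Gamma$ and large $n$. Draw $g$ from $\Pi$. Independently, draw $\theta$ uniformly from the ball $\Theta_n$ with center $\theta_0$ and radius $\tau_n/2$. By Lemma 1, the posterior density of $\theta$ on $\Theta_n$ is proportional to

$$\exp\Bigl\{-\lambda S(\vartheta)-\lambda\sum_i\bigl(\underline g_i-\hat g_i(\vartheta)\bigr)_+\Bigr\}\,1\{R_i(\vartheta)\le\bar g_i\text{ for all }i\}. \tag{13}$$

We first show that the barriers are negligible. By Lemma 2 we may assume that $g\in\mathscr G_n$. Note that $\tau_n=o(\rho)$ and $n\rho\tau_n\to0$.

Only $O(n\rho)$ design points lie within $3\rho$ of an end of their block. At all other points $g_i\le\bar g_i-c\rho$. The indicator in (13) can thus vanish on $\Theta_n$ only if $U_i<\tau_n$ at one of these $O(n\rho)$ points. This has probability $O(n\rho\tau_n)$.

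Next, with probability tending to one, each block has a point with $U_i\le c\rho/2$ at distance between $2\rho$ and $3\rho$ from its left end. At that point $g_i\ge\underline g_i+c\rho$. From there to the end of the block, $\hat g_i(\vartheta)>\underline g_i$ for all $\vartheta\in\Theta_n$. Hence only $O(n\rho)$ terms contribute to the sum in (13), and its oscillation on $\Theta_n$ is $O(n\rho\tau_n)$.

By (6), with probability tending to one, the posterior density is therefore proportional to

$$\exp\{-\tfrac\lambda2(\vartheta-\hat\theta)^T\hat H(\vartheta-\hat\theta)+o(1)\},$$

uniformly on $\Theta_n$. By Theorem 1(i), both $\hat\theta-\theta$ and $\hat H^{-1/2}$ are $\tilde O_P(\delta_n)$. The distance from $\theta$ to the boundary of $\Theta_n$ exceeds $n^{a/2}\delta_n$ with probability tending to one. Thus the total variation distance between the posterior and the normal law with mean $\hat\theta$ and covariance $(\lambda\hat H)^{-1}$ is $o_P(1)$.

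Anderson's (1955) inequality states that $Ew(|\xi+v|)\ge Ew(|\xi|)$ for every $v$. The posterior mean of $w(|(\lambda\hat H)^{1/2}(\tilde\theta-\theta)|)$ is consequently at least $Ew(|\xi|)-o_P(1)$, uniformly in $\tilde\theta$. We may replace $\lambda\hat H$ by $I_n(g)$, by (8) and because $\sup_u|w((1+\varepsilon)u)-w(u)|\to0$ as $\varepsilon\to0$. Under the joint law of parameters and data, we obtain

$$\liminf_{n\to\infty}\ \inf_{\tilde\theta}E\Bigl[w\bigl(|I_n(g)^{1/2}(\tilde\theta-\theta)|\bigr)1\{g\in\mathscr G_n\}\Bigr]\ge Ew(|\xi|). \tag{14}$$

The supremum in (11) is at least this expectation. □

PROOF OF THEOREM 1(iii). Let $K=\lceil1/r\rceil$ and partition $[0,1]^s$ into cubes of side $1/K$, indexed by $k\in\{0,\dots,K-1\}^s$. On cube $k$, let $g(x)$ be the sum of the coordinates of $x$ divided by $2s$, plus

$$\frac{k_1+\dots+k_s}{2sK}+\zeta_k.$$

Here the $\zeta_k$ are independent, with a density $\phi$ on $[0,1/(2sK)]$ whose Fisher information is $O(K^2)$. A rescaled squared cosine will do. Every such $g$ belongs to $\mathscr G\cap\mathscr G_0$.

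Condition on the covariates, and subtract the nonrandom part of $g$ from the data. The $n_k=O(1/r)$ observations in cube $k$ have the mixture density

$$p_k(\theta)=\frac{\lambda^{n_k-1}}{n_k}\exp\Bigl\{\lambda\sum_i\bigl(R_i(\theta)-R^*\bigr)\Bigr\}\psi(R^*),\qquad R^*=\max_iR_i(\theta),$$

where $\psi$ is the density of $R^*$. Since $R^*$ is $\zeta_k$ minus an independent exponential variable, the Fisher information of $\psi$ is at most that of $\phi$.

The function $p_k$ is locally Lipschitz in $\theta$. Where it is positive, its logarithmic derivative in any unit direction is bounded by $2\lambda n_k+|\psi'/\psi|(R^*)$. Integrating the derivative of $\sqrt{p_k}$ along a segment gives

$$\int\bigl(\sqrt{p_k(\theta)}-\sqrt{p_k(0)}\bigr)^2\le C|\theta|^2r^{-2}.$$

The cubes are independent, so the squared Hellinger distance between the two full mixtures is at most $C|\theta|^2r^{-s-2}=C|\theta|^2\delta_n^{-2}$. For $|\theta|=2c_1\delta_n$ with $c_1$ small, their total variation distance is at most $1/2$. The two error probabilities then sum to at least $1/2$. □

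**4. The maximum likelihood estimator.** We return to general errors and let $g\in\mathscr G_n$. When the argument of $R_i$, $\hat g_i$ or $J_i$ is omitted, it is the true $\theta$. Thus $R_i=g_i-U_i$, and all three depend only on the errors. Put $\ell_j=\#\{i:J_i=j\}$. Then

$$S(\theta+t)-S(\theta)=t^T\Delta+Q(t),\qquad \Delta=\sum_i(Z_i-Z_{J_i}),\qquad Q=\sum_iq_i, \tag{15}$$

where

$$q_i(t)=\max_{k\preceq i}\bigl(R_k-R_{J_i}+t^T(Z_{J_i}-Z_k)\bigr)\in[0,2|t|].$$

We first show that each maximum depends on few observations. Let $A_i$ be the set of $k\preceq i$ for which the box $[x_k,x_i]$ has volume at most $(2\rho)^s$. With $\mathbf 1=(1,\dots,1)$, put $b_i=g(x_i)-g(x_i-\rho\mathbf 1)+\rho$ if $x_i\in[\rho,1]^s$, and $b_i=1$ otherwise.

LEMMA 3. *There is $L=\tilde O(1/r)$ such that each $A_i$ has at most $L$ elements and each index belongs to at most $L$ of these sets. Also, $\sum b_i=\tilde O(nr)$. On an event $\Omega$, determined by the errors and of probability at least $1-\exp(-c_1\log^4n)$ for large $n$, the following hold for all $i$:*

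(a) *if $x_i\in[\rho,1]^s$, then $g_i-\hat g_i\le b_i$;*

(b) *if $k\preceq i$ and $g_k\ge\hat g_i-2r$, then $k\in A_i$ and $\|x_i-x_k\|\le Cb_i$.*

PROOF. Round each side of $[x_k,x_i]$ up to a number $2^{-j}$ with $0\le j\le\lceil\log_2n\rceil$. If $k\in A_i$, the rounded box has volume at most $(4\rho)^s$. With one corner fixed, the other thus lies in one of $O(\log^sn)$ boxes. By (A1), each of these contains $O(n\rho^s)$ design points. This gives $L$.

For $h=r$ or $h=\rho$, there are $O(nh)$ design points outside $[h,1]^s$, and

$$\sum_{x_i\in[h,1]^s}\bigl(g(x_i)-g(x_i-h\mathbf 1)\bigr)\le Cnh. \tag{16}$$

To see this, extend $g$ to $\mathbb R^s$ by projection onto the unit cube, and take a grid of cubes of side $h$. The cube with lower corner $v$ contributes at most $Cnh^s(g(v+h\mathbf 1)-g(v-h\mathbf 1))$. These differences telescope along each of the $O(h^{1-s})$ diagonals of the grid. This proves (16) and the bound on $\sum b_i$.

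Let $k\preceq i$ and $k\notin A_i$. The longest side of $[x_k,x_i]$ exceeds $2\rho$. The upper half of the box along that side contains at least $n\rho^s/C_0$ points $x_l$, and each has $g_l\ge g_k+c\rho$. If $\hat g_i\le g_k+2r$, all of them have $U_l\ge c\rho/2$. By (3), this has probability at most $\exp(-c_2n\rho^{s+1})\le\exp(-c_2\log^4n)$.

In the same way, (a) can fail only if $U_l>\rho$ for all $x_l\in[x_i-\rho\mathbf 1,x_i]$. A union bound gives $\Omega$. Finally, in (b) with $x_i\in[\rho,1]^s$, we have $g_i-g_k\le b_i+2r$. So the definition of $\mathscr G_n$ gives $\|x_i-x_k\|\le Cb_i$. For the other $i$ this bound is trivial. □

On $\Omega$, part (b) applies to $k=J_i(\theta+t)$ whenever $|t|\le r$. Restricting the $i$th maximum to $A_i$ therefore changes nothing on $\Omega$ for such $t$. We call the restricted quantities *local versions*.

If $X_i$ is a square integrable function of $(U_k,Z_k)_{k\in A_i}$, then

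$$\operatorname{Var}\sum_iX_i\le L\sum_i\operatorname{Var}X_i. \tag{17}$$

Indeed, a given nonempty set of indices occurs in the Hoeffding decompositions of at most $L$ of the $X_i$, and the Cauchy–Schwarz inequality applies to each component.

For distinct $j,k\in A_i$ define

$$\omega_{ijk}=\int f_j(g_j-y)f_k(g_k-y)\prod_{l\in A_i\setminus\{j,k\}}P\{R_l<y\}\,dy,$$

$$H=\frac12\sum_i\ \sum_{j,k\in A_i,\ j\ne k}\omega_{ijk}\,E(Z_j-Z_k)(Z_j-Z_k)^T.$$

LEMMA 4. *The local version of $Q$ satisfies*

$$\bigl|EQ(t)-\tfrac12t^THt\bigr|\le CnL^2|t|^3,\qquad \operatorname{Var}Q(t)\le2L|t|\,EQ(t). \tag{18}$$

*Moreover,*

$$H\ge c_1\delta_n^{-2}I,\qquad H=\tilde O(\delta_n^{-2}). \tag{19}$$

PROOF. Indices with $A_i=\{i\}$ contribute nothing. For the others and for $k\in A_i$, let $M_{ik}$ be the maximum of $R_l$ over $A_i\setminus\{k\}$, attained at $J_{ik}$. Put

$$d_{ik}=t^T(Z_{J_{ik}}-Z_k),\qquad q_{ik}=1\{R_k<M_{ik}\}\,(R_k-M_{ik}+d_{ik})_+.$$

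Then $q_i=\max_kq_{ik}$ and $0\le q_{ik}\le2|t|$. If $q_{ik}$ and $q_{ik'}$ are both positive, then $R_k$ and $R_{k'}$ both lie within $2|t|$ below the maximum of the remaining variables. This has probability at most $(2C_0|t|)^2$. Hence

$$0\le\sum_kEq_{ik}-Eq_i\le CL^2|t|^3.$$

Integration over $R_k$ gives

$$Eq_{ik}=E\int_0^{(d_{ik})_+}(d_{ik}-u)\,f_k(g_k-M_{ik}+u)\,du.$$

The density of $M_{ik}$ is at most $C_0L$, and $\int|f_k(v+u)-f_k(v)|\,dv\le C_0u$. Deleting $u$ from the argument of $f_k$ thus costs at most $CL|t|^3$. What remains is

$$\frac12\sum_{j\ne k}\omega_{ijk}\,E\bigl(t^T(Z_j-Z_k)\bigr)_+^2.$$

Sum over $k$ and $i$, and use $\omega_{ijk}=\omega_{ikj}$. This gives the first part of (18). The second follows from (17) and $q_i^2\le2|t|q_i$.

Since $\sum_j\omega_{ijk}=Ef_k(g_k-M_{ik})\le C_0$, we have $|H|\le CnL$. For the lower bound it suffices, by (A3), to show that $\sum_kEf_k(g_k-M_{ik})\ge c_2/r$ for half of the indices $i$.

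By (16), if $C_1$ is large, at least half of the indices satisfy $x_i\in[r,1]^s$ and $g(x_i)-g(x_i-r\mathbf 1)\le C_1r$. Fix such an $i$. Let $A'$ consist of the $\lceil1/(C_0r)\rceil$ indices in $A_i$ with the largest values of $g$. By (A1), applied to $[x_i-r\mathbf 1,x_i]$, these values lie in $[g_i-C_1r,g_i]$.

With probability bounded away from zero, $U_l\ge C_1r$ for all $l\in A'$, while $U_l\le1/(2C_0)$ for at least two of them. On this event $0\le g_k-M_{ik}\le1/C_0$ for every $k\in A'$. Condition (A2) now gives the required bound. □

LEMMA 5. *Put $\alpha=1/(10p+20)$. Let $\tau\in[\delta_n,r^{1.4}]$ be nonrandom and let $\varepsilon=r^\alpha(\tau/\delta_n)^2$. With probability tending to one:*

(a) $|Q(t)-\frac12t^THt|\le\varepsilon$ *for all $|t|\le\tau$;*

(b) *for every $v$ with $|H^{-1}v|\le\tau/2$, the function $t^Tv+Q(t)$ attains its minimum on $\mathbb R^p$, and every minimizer satisfies $|H^{1/2}(t+H^{-1}v)|^2\le5\varepsilon$.*

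PROOF. For (a) we may use the local version. Consider $(\delta_n/\tau)^2Q(\tau h)$ on $[-2,2]^p$. By Lemma 4, its mean squared deviation from $\frac12\delta_n^2h^THh$ is $\tilde O(\tau/r)=\tilde O(r^{0.4})$ at each $h$.

Take a grid with mesh of order $r^{2\alpha}$ that includes the vertices of the cube. By Chebyshev's inequality, all deviations on the grid are at most $r^{2\alpha}$, except with probability $\tilde O(r^{0.4-2\alpha(p+2)})=o(1)$. The random function is nonnegative and convex, and it is then $\tilde O(1)$ at the vertices. So it is $\tilde O(1)$ on the cube and has Lipschitz constant $\tilde O(1)$ on $[-3/2,3/2]^p$. The deviation on the unit ball is thus $\tilde O(r^{2\alpha})\le r^\alpha$.

By (19), the ellipsoid in (b) lies in $\{|t|\le\tau\}$ for large $n$. By (a), the values of $t^Tv+Q(t)$ on its surface exceed the value at its center by at least $\varepsilon/2$. Convexity gives (b). □

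Let $\chi_i(\tau)$ be the indicator that $0<M_{ik}-R_k\le2\tau$ for some $k\in A_i$. On $\Omega$, for $|t|\le\tau\le r$,

$$J_i(\theta+t)=J_i\ \text{ unless }\chi_i(\tau)=1,\qquad\text{and}\qquad E\chi_i(\tau)\le2C_0L\tau. \tag{20}$$

PROOF OF THEOREM 1(i). Put $W_j=Z_j-m(x_j)$ and $V=\sum_j\ell_j^2\Sigma(x_j)$. Then

$$\Delta=T+B,\qquad T=\sum_j(1-\ell_j)W_j,\qquad B=\sum_i\bigl(m(x_i)-m(x_{J_i})\bigr). \tag{21}$$

By Lemma 3, $B=\tilde O(nr)$ on $\Omega$. For $s=1$ this is $\tilde O(r^{1/2}\delta_n^{-1})$. For constant $m$ we have $B=0$.

On $\Omega$ we have $\ell_j\le L$. Since $\sum\ell_j=n$, it follows that $\sum\ell_j^2\le nL$. If $\ell_j>0$, then $R_j=\hat g_j$, so either $x_j\notin[\rho,1]^s$ or $U_j\le b_j$. There are $\tilde O_P(nr)$ such indices. The Cauchy–Schwarz inequality now bounds $\sum\ell_j^2$ from below. Thus the eigenvalues of $V$ are within logarithmic factors of $n/r=\delta_n^{-2}$, with probability tending to one.

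Given the errors, $T$ is a sum of independent centered vectors with covariance $V+O(n)$. Each is bounded by $2L$, and $L\delta_n=\tilde O(r^{s/2})$. Lindeberg's theorem gives

$$V^{-1/2}T\Rightarrow\xi.$$

Apply Lemma 5 with $\tau_n=r^{-\alpha/8}\delta_n$, so that $\varepsilon=r^{3\alpha/4}$. Since $H^{-1}\Delta=\tilde O_P(\delta_n)$, we obtain

$$|H^{1/2}(\hat\theta-\theta+H^{-1}\Delta)|^2\le5\varepsilon,\qquad|\hat H-H|\le C\varepsilon\delta_n^{-2}, \tag{22}$$

with probability tending to one. The second bound holds because the difference formula for $\hat H$ is exact for quadratic functions.

By (15) and Lemma 5(a), on $|\vartheta-\theta|\le\tau_n$ the function $S$ is within $\varepsilon$ of a quadratic function with Hessian $H$ and center $\theta-H^{-1}\Delta$. Moving the center to $\hat\theta$ and replacing $H$ by $\hat H$ changes that function by $\tilde O(r^{\alpha/4})$. This proves (6). It also follows from (21) and (22) that

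$$\hat H(\hat\theta-\theta)=-T+O_P(r^{\alpha/4}\delta_n^{-1}).$$

It remains to compare $\hat V$ with $V$. Let $D_j$ be defined as $\hat D_j$, with $\theta$ in place of $\hat\theta$. Both have norm at most $2L$ when $\Omega$ holds and $|\hat\theta-\theta|\le\tau_n$. By (20),

$$\Bigl|\hat V-\sum_jD_jD_j^T\Bigr|\le CL\sum_i\chi_i(\tau_n)=\tilde O_P(r^{0.4}\delta_n^{-2}).$$

Next,

$$D_j+\ell_jW_j=\sum_{i:\,J_i=j}\bigl(W_i+m(x_i)-m(x_j)\bigr).$$

Given the errors, the sum of the squared norms of these vectors has mean at most $Cn+CL\sum b_i=\tilde O(r\delta_n^{-2})$. Finally, the entries of $\sum\ell_j^2W_jW_j^T-V$ have conditional mean zero and variance at most $CnL^3=\tilde O(r^s\delta_n^{-4})$.

Together these bounds give $\hat V-V=\tilde O_P(r^{0.4}\delta_n^{-2})$. All relative errors are positive powers of $r$, while the condition numbers are at most logarithmic. This proves (5) and the eigenvalue bounds. □

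Part (ii) of Theorem 1 follows from (19), (21), (22), the bound on $\hat V-V$ and the next lemma.

LEMMA 6. *For $g\in\mathscr G$, $E\sum_j\ell_j^2\le C\delta_n^{-2}$.*

PROOF. Fix $j$. For $i\succeq j$, let $v_i$ be $n$ times the volume of $[x_j,x_i]$, and let $u_i=\|x_i-x_j\|$. The covering argument of Lemma 3 shows that only $\tilde O(1)$ indices have $v_i\le2\log^2n$. Let $\ell'_j$ count the other indices with $J_i=j$.

For such an index, the upper half of the box along its longest side contains at least $v_i/(2C_0)$ points $x_l$. The event $J_i=j$ forces $U_l\ge U_j+cu_i/2$ at all of them. By (3),

$$P\{J_i=j\mid U_j\}\le\exp\{-2c_1v_i(u_i+U_j\wedge1)\}.$$

Bound the conditional probability of two such events by the geometric mean of their probabilities. Also,

$$E\exp\{-c_1(v_i+v_{i'})(U_j\wedge1)\}\le C(v_iv_{i'})^{-1/2}.$$

Therefore

$$E(\ell'_j)^2\le C\Bigl(\sum_{i:\,v_i>2\log^2n}v_i^{-1/2}e^{-c_1v_iu_i}\Bigr)^2.$$

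Group the indices by rounding the sides of $[x_j,x_i]$ up to the form $r2^{k-d_1},\dots,r2^{k-d_s}$. Here $k\in\mathbb Z$, and the $d_l$ are nonnegative integers with minimum zero. Put $d=\sum d_l$. Within a group, $v_i$ is of order $2^{sk-d}/r$ and $v_iu_i$ is of order $2^{(s+1)k-d}$. By (A1), the group has $O(2^{sk-d}/r)$ members. The last sum is thus at most

$$Cr^{-1/2}\sum_{d_1,\dots,d_s}\ \sum_k2^{(sk-d)/2}\exp\{-c_22^{(s+1)k-d}\}\le Cr^{-1/2}\sum_{d_1,\dots,d_s}2^{-d/(2s+2)}.$$

The series converges. Hence $E\ell_j^2\le C/r$, and summation over $j$ completes the proof. □

PROOF OF THEOREM 2. Let $a_i=\#\{k\le i:g_k\ge\hat g_i\}$. By (7),

$$I_n(g)=\lambda^2\sum_i\Sigma(x_i)\,Ea_i.$$

When $\ell_j>0$, the set $\{i:J_i=j\}$ is the interval $\{j,\dots,j+\ell_j-1\}$. Summing odd numbers over this interval gives

$$V=\sum_i\bigl(2(i-J_i)+1\bigr)\Sigma(x_{J_i}). \tag{23}$$

We compare the $i$th terms of $I_n(g)$, $H$ and $EV$. The complement of $\Omega$ contributes negligibly, and each term is $O(L)$. Only $\tilde O(n\sqrt r)$ indices have $b_i>\sqrt r$, and their total contribution is $o(\delta_n^{-2})$. So assume that $b_i\le\sqrt r$. Then $\hat g_i\ge g_i-\sqrt r$ on $\Omega$.

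For distinct $j,k\in A_i$ we have $E(Z_j-Z_k)(Z_j-Z_k)^T=2\Sigma(x_i)+O(\rho)$. If $k\ne J_i$, then $M_{ik}=\hat g_i$. In that case $f(g_k-M_{ik})$ equals $\lambda+o(1)$ when $g_k>\hat g_i$, and it vanishes when $g_k<\hat g_i$. Hence

$$\sum_{j\ne k}\omega_{ijk}=\sum_kEf(g_k-M_{ik})=(\lambda+o(1))Ea_i+O(1).$$

With (19), this gives $\lambda H=I_n(g)+o(|I_n(g)|)$ and $|I_n(g)|\ge c_1\delta_n^{-2}$.

The joint density of $(J_i,\hat g_i)$ at $(j,y)$, for $y\ge g_i-\sqrt r$, is

$$\frac{f(g_j-y)}{P\{U_1>g_j-y\}}\prod_{l\le i}P\{U_1>g_l-y\}.$$

The first factor is $\lambda+o(1)$ if $g_j>y$, and zero if $g_j<y$. Given $\hat g_i$, the index $J_i$ is thus uniform on $\{i-a_i+1,\dots,i\}$, up to a relative error $o(1)$. So the conditional mean of $2(i-J_i)+1$ is $(1+o(1))a_i$. By (23), $\lambda^2EV=I_n(g)+o(|I_n(g)|)$.

By (17), the entries of the local version of (23) have variance at most $CnL^3=o(\delta_n^{-4})$. Consequently

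$$\lambda^2V=I_n(g)+o_P(|I_n(g)|). \tag{24}$$

The bounds on $\hat H-H$ and $\hat V-V$ now give (8). The first part of (9) follows from (5). The second follows from (6) with $\vartheta=\theta$.

For (10), note that by (3) and (4) the product in (7) is at most $\exp\{-c_1(i-k)^2/n\}$. Let $g$ be differentiable at $x\in(0,1)$, and let $i=\lceil nx\rceil$ and $i-k=\lfloor v\sqrt n\rfloor$. Then the product tends to $\exp\{-\lambda g'(x)v^2/2\}$. The integral of this limit over $v>0$ is $(\pi/(2\lambda g'(x)))^{1/2}$. Dominated convergence in $(x,v)$ gives (10). □

**5. Relative efficiency over all monotone boundaries.** Korostelev, Simar and Tsybakov (1995) measure efficiency by comparing constants in the maximal risk, with a normalization that is free of the boundary. We have not determined the optimal constant in that sense. The following theorem locates it between $0.707$ and $0.894$.

THEOREM 4. *Let $s=1$ and $x_i=i/n$. Suppose that the errors are exponential with rate $\lambda$ and that $\Sigma$ is constant. For a loss function $w$, put*

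$$\mathcal R_n=\inf_{\tilde\theta}\ \sup_{g\in\mathscr G_0,\ \theta}E_{g,\theta}\,w\bigl((\lambda n)^{3/4}|\Sigma^{1/2}(\tilde\theta-\theta)|\bigr).$$

*Then*

$$Ew\bigl(2^{-1/2}|\xi|\bigr)\le\liminf_{n\to\infty}\mathcal R_n\le\limsup_{n\to\infty}\mathcal R_n\le Ew\bigl((2/\pi)^{1/4}|\xi|\bigr).$$

PROOF. For the upper bound, compute $\hat\theta$ from the data $Y_i+cx_i$. Let $g$ now denote the new boundary. It belongs to $\mathscr G$ and increases by at most $1+c$, so $\sum_k(g_{k+l}-g_k)\le(1+c)l$. In (7), collect the terms with $i-k=u$ and apply Jensen's inequality to them. This gives

$$I_n(g)\ge\lambda^2\sum_{u=0}^{n-1}(n-u)\exp\Bigl\{-\frac{\lambda(1+c)u(u+1)}{2(n-u)}\Bigr\}\Sigma=(1+o(1))\sqrt{\frac{\pi}{2(1+c)}}\,(\lambda n)^{3/2}\Sigma.$$

Apply (9), and then let $c\to0$.

For the lower bound, use the prior of Section 3 with $g_0(x)=x$ and $K=1$. By Lemma 1, the marginal density of $(R_1,\dots,R_n)$ is proportional to

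$$1\{\hat g_n\le1\}\prod_i\lambda\exp\{-\lambda((\hat g_i)_+-R_i)\}.$$

Integrate out all coordinates except the positive left-to-right records. If there are $N$ such records, the resulting density is proportional to $\lambda^N$. Thus $N$ has the law (12) with $n'=n$ and $d=1$, and the record positions form a uniformly chosen subset.

The numbers of indices between successive positions are multinomial, with cell probabilities given by $N+1$ uniform spacings. Write these spacings as normalized exponential variables. The law of large numbers then shows that the squared gaps sum to $(2+o_P(1))n^2/N$. The negative records contribute to $\sum\ell_j^2$ at most the square of the first gap, which is $O_P(n)$. Hence

$$\sum_j\ell_j^2=(2+o_P(1))\,n^{3/2}\lambda^{-1/2}.$$

By (24) and Lemma 2, $I_n(g)=(2+o_P(1))(\lambda n)^{3/2}\Sigma$ under the prior. The prior is carried by $\mathscr G_0$, so (14) completes the proof. □

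In the setting of Theorem 4, the estimator of Remark 1 therefore has worst-case relative efficiency at least $(\pi/8)^{1/4}>0.79$ in the limit $c\to0$.

**6. Extensions.**

*Covariates related to several inputs.* If $s\ge2$ and $m$ is not constant, our bound on the term $B$ in (21) is no longer negligible. This term can be estimated. Given an estimator $\hat m$ of $m$, which may use the same data, put

$$\hat B(\vartheta)=\sum_i\bigl(\hat m(x_i)-\hat m(x_{J_i(\vartheta)})\bigr).$$

Start from $\theta^{(0)}=\hat\theta$, and let $\theta^{(k+1)}$ minimize $S(\vartheta)-\vartheta^T\hat B(\theta^{(k)})$. If there is no minimizer, put $\theta^{(k+1)}=\theta^{(k)}$.

THEOREM 5. *Let $s\ge2$. Suppose that, for some $\nu>0$, the Lipschitz constant of $\hat m-m$ is $O_P(r^{(s-2)/2+\nu})$, uniformly on $\mathscr G_n$. Then* (5) *and Theorem* 1(ii) *hold for $\theta^{(s)}$, with $\hat H$ and $\hat V$ computed at $\theta^{(s)}$.*

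PROOF. By (21), $H^{-1}\Delta=\tilde O_P(\delta_n+r^2)$. Lemma 5(b), with $\tau$ larger than $\delta_n+r^2$ by a logarithmic factor, gives the same bound for $\theta^{(0)}-\theta$.

Suppose that $|\theta^{(k)}-\theta|\le\tau\le r$ with probability tending to one. By Lemma 3(b) and (20),

$$|\hat B(\theta^{(k)})-B|\le C\operatorname{Lip}(\hat m-m)\sum_ib_i+C\sum_ib_i\chi_i(\tau)=\tilde O_P(r^\nu\delta_n^{-1}+n\tau).$$

The next iterate is $\theta+t$, where $t$ minimizes $t^T(T+B-\hat B(\theta^{(k)}))+Q(t)$. By (19) and Lemma 5(b), $t=\tilde O_P(\delta_n+r\tau)$. Induction gives

$$\theta^{(k)}-\theta=\tilde O_P(\delta_n+r^{k+2}).$$

For $k=s-1$ this is $\tilde O_P(\delta_n)$. The linear term in the last step is therefore $T+\tilde O_P((r^\nu+r)\delta_n^{-1})$. The proofs of (5) and of Theorem 1(ii) now apply with this vector in place of $\Delta$, and with the exponent $\alpha/4$ reduced if necessary. □

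The assumption on $\hat m$ holds for least squares when $m$ is linear. The usual uniform rate $(\log n/n)^{(\beta-1)/(2\beta+s)}$ for the gradient of a regression function of smoothness $\beta$ [Stone (1982)] is sufficient when $\beta>(s^2+2)/6$. No smoothness of $g$ is involved.

*The boundary and the individual inefficiencies.* Since $|Z_i|\le1$, we have $\max_i|\hat g_i(\hat\theta)-\hat g_i(\theta)|\le|\hat\theta-\theta|$. Under the conditions of Theorem 1(ii), this is $O_P(\delta_n)=o_P(r)$. The fitted hull and all estimated inefficiencies thus agree, at the scale $n^{-1/(s+1)}$, with those computed from the true $\theta$.
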